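# Quantum–Classical Separation in the Transport of Gibbs Distributions at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phases of probability distributions can be defined with local classical dynamics or with local quantum dynamics. Hu and Gao showed that the two definitions can disagree, using distributions with system-spanning parity checks, and asked whether this is possible at finite Markov length. We show that it happens in thermal equilibrium. For every $\varepsilon>0$ we construct two translation-invariant, finite-range classical Hamiltonians on the five-dimensional torus of side $L$ that are conjugate under a constant-depth local unitary. Below a fixed positive temperature, their Gibbs distributions are exactly Markov and have exponentially decaying correlations. Yet every classical channel that transports the first to the second with total-variation error below $1-\varepsilon$ has range $\Omega(L)$. The separation survives a constant rate of faults in the quantum circuit, without error correction. The quantum circuit comes from an identity for Steenrod squares, and the classical obstruction from a nonlocal game with locally checkable winning conditions.

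## I. Introduction

Local circuits provide an operational way to sort mixed states into phases [1]. Stability is governed by the *Markov length*, the decay length of conditional mutual information: when it is finite, local damage can be repaired locally [2,3]. A classical distribution is a diagonal mixed state, so it can be classified with either classical or quantum circuits.

Hu and Gao [4] proved that the choice matters. They gave two distributions on a chain that are exchanged by a constant-depth unitary, while classical transport with error below $1/64$ needs linear range. Their example depends on parity checks as long as the chain, so its Markov length diverges and it is sensitive to noise. They asked whether a transport advantage exists at finite Markov length. They also observed, using Ref. [5], that an example would have to lie in a nontrivial phase.

We answer this question affirmatively. Our source and target are Gibbs distributions of translation-invariant, finite-range classical Hamiltonians. They have full support at positive temperature, their conditional mutual information vanishes beyond distance two, and their correlation length is finite. The classical range is linear in the side length, which is optimal. The error threshold $1/64$ becomes any constant below one, and the bound holds throughout an interval of temperatures and noise rates.

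The questions of our game form a flat gauge field, and the answers obey local equations that depend on it. The two Hamiltonians differ by one term in these equations. A local unitary can insert this term. A classical circuit can produce it only by losing part of the holonomy of the question field, and that loss is visible in the output distribution.

Related separations are known for relation problems [6], including noisy ones [7,8], and for sampling, where the error can be exponentially close to one [9]. Their winning conditions extend beyond the classical lightcones, so they do not settle the question above. Fagan and Miyake [10] studied games with thermal states of finite chains, and suggested looking for robust games in higher-form models such as that of Ref. [11].

Several of our tools have precedents. From Ref. [4] we take the question-controlled unitary and the reduction to an all-versus-nothing contradiction by fixing shared seeds. Cohomological proofs of contextuality appear in Ref. [12], and circuits built from cochain phases in Ref. [13]. Local channels between thermal states are studied in Refs. [14,15]. Our thermal estimates adapt the random-cluster expansion [16], cluster counting from fault tolerance [17], and the exchange of defects between two samples [18].

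## II. Definition of the transported distributions

The lattice is $\Lambda=(\mathbb Z/L)^5$ with the $\ell_\infty$ distance, and $A^{+r}$ is the set of sites within distance $r$ of $A$. A *cube* is a product of five intervals. A *tube* is the product of the whole first coordinate circle with four intervals. The *width* is the largest interval length, always at most $3L/4$.

A classical channel has *range* $d$ if each site carries an independent random seed and each output spin is a function of the input spins and seeds within distance $d$. We impose no bound on seeds or computation, and we require neither translation invariance nor reversibility.

**Cochains.** Let $\mathbb F$ be the field with 16 elements, with trace $\operatorname{tr}:\mathbb F\to\mathbb F_2$. An $n$-cell $(v,I)$ is the unit cell based at $v$ and spanned by a set $I$ of $n$ directions. Write $e_I=\sum_{i\in I}e_i$, and let $\square_v$ be the 5-cell based at $v$. The space $C^n$ consists of $\mathbb F$-valued functions on $n$-cells, with

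$$
\begin{aligned}
\delta f(v,I)&=\sum_{i\in I}\big[f(v,I\setminus i)+f(v+e_i,I\setminus i)\big],\\
(fg)(v,I)&=\sum_{J\subseteq I,\ |J|=\deg f}f(v,J)\,g(v+e_J,I\setminus J).
\end{aligned}
$$

The product is associative and satisfies the Leibniz rule. These formulas apply to any *cubical complex*, meaning a collection of standard cubes with each face identified, preserving coordinate order, with a cube of lower dimension. They compute its cohomology ring.

We write $f^{(j)}$ for the cochain obtained by raising each value of $f$ to the power $2^j$. This operation commutes with sums, products and $\delta$, and $f^{(4)}=f$. An ordinary exponent, as in $a^4$, denotes a product of cochains.

**The model.** A configuration $\sigma=(a,y)$ consists of a *question field* $a\in C^1$ and *answer fields* $y=(y_0,y_1,y_2,y_3)\in(C^3)^4$. Each value is stored at the base site of its cell. Define

$$
D_ay=\Big(\delta y_0+\sum_{j=1}^3a^{(j)}y_j,\ \delta y_1,\ \delta y_2,\ \delta y_3\Big).
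$$

For $\theta\in\{0,1\}$, the winning conditions are

$$
\delta a=0,\qquad D_ay=(\theta a^4,0,0,0). \tag{1}
$$

Let $G_v^\theta$ be the indicator that the first equation holds throughout $v+[-1,1]^5$ and the second holds on the five 4-cells based at $v$. Set

$$
\mathcal H_\theta=\sum_v(1-G_v^\theta),\qquad Q_\beta\propto e^{-\beta\mathcal H_0},\qquad P_\beta\propto e^{-\beta\mathcal H_1}.
$$

At $\beta=\infty$ these distributions are uniform on the ground states. The *$k$-layer model* consists of $k$ noninteracting copies on the same lattice, for which we use the same symbols.

**Noise.** A random set $E$ of sites is *$p$-sparse* if $\Pr[A\subseteq E]\le p^{|A|}$ for every $A$. A *$p$-noisy version* of a distribution is obtained by sampling $\sigma$, choosing a set that is $p$-sparse conditionally on $\sigma$, and changing the spins in that set arbitrarily. The distribution itself is one such version.

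**Theorem 1.** *There are constants $\beta_0<\infty$ and $p_0>0$ with the following property. Let $0<\varepsilon<1$, and let $k$ be the least integer with $(25/33)^k\le\varepsilon/4$. There are $c,C,L_0>0$, depending only on $\varepsilon$, such that the $k$-layer model satisfies the following for all $L\ge L_0$.*

*(a) Quantum transport. There is a translation-invariant product $U$ of commuting gates, each acting on the sites of one unit cube, with $U\mathcal H_0U^\dagger=\mathcal H_1$. Hence, for every $\beta\in[0,\infty]$,*

$$
U\operatorname{diag}(Q_\beta)U^\dagger=\operatorname{diag}(P_\beta).
$$

*(b) Finite Markov and correlation lengths. Under both distributions, $I(A:A'|B)=0$ whenever $A,B,A'$ partition $\Lambda$ and $\operatorname{dist}(A,A')\ge3$. If $\beta\ge\beta_0$, and $f_1,f_2$ are bounded by one and supported on cubes $X_1,X_2$ of width at most $L/4$, then*

$$
|\operatorname{Cov}(f_1,f_2)|\le C(|X_1|+|X_2|)\,e^{-\operatorname{dist}(X_1,X_2)/50}.
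$$

*(c) Classical hardness. Let $\beta,\beta'\in[\beta_0,\infty]$, and let $\widetilde P$ be any $p_0$-noisy version of $P_{\beta'}$. Every classical channel $\mathcal C$ of range at most $cL$ satisfies*

$$
d_{\rm TV}\big(\mathcal C(Q_\beta),\widetilde P\big)\ge1-\varepsilon .
$$

The gates in (a) fit into depth $3^5$. Since they are unitary, the transport is locally reversible.

## III. Quantum transport

It suffices to treat one layer. The coefficients in Eq. (1) are chosen to make the following identity hold.

**Lemma 2.** *Let $a\in H^1(X;\mathbb F)$ and $B\in H^3(X;\mathbb F)$ for any space $X$. If $a^{(j)}B=0$ for $j=1,2,3$, then $a^4B=0$.*

*Proof.* The Steenrod squares on mod-2 cohomology are additive and satisfy the Cartan formula $Sq^n(xx')=\sum_iSq^ix\,Sq^{n-i}x'$. On a class of degree $n$, $Sq^n$ is the square and higher squares vanish [19, §4.L]. Extend them $\mathbb F$-linearly, so that $Sq^n(x^{(1)})=x^2$ in degree $n$. In particular, $Sq^1a^{(j+1)}=(a^{(j)})^2$ and $Sq^3B=(B^{(3)})^2$. The Cartan formula gives

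$$
\begin{aligned}
Sq^3\big(a^{(2)}B\big)&=a^{(2)}(B^{(3)})^2+(a^{(1)})^2Sq^2B,\\
Sq^2\big((a^{(1)})^2B\big)&=(a^{(1)})^2Sq^2B+a^4B.
\end{aligned}
$$

Both left sides vanish, and $a^{(2)}B^{(3)}=(a^{(3)}B)^{(3)}=0$. Adding the two equations proves the claim. ∎

Write $\int f=\sum_vf(\square_v)$. For quadruples of complementary degrees, $\langle w,y\rangle=\int\sum_{j=0}^3w_jy_j$ is a perfect pairing, which matches the cell $(v,I)$ with $(v+e_I,I^c)$. The Leibniz rule gives $\langle u,D_ay\rangle=\langle D_a^*u,y\rangle$, where

$$
D_a^*u=\big(\delta u_0,\ \delta u_1+u_0a^{(1)},\ \delta u_2+u_0a^{(2)},\ \delta u_3+u_0a^{(3)}\big).
$$

A *formula of degree $n$* is a fixed rule that computes the value of a cochain on each $n$-cell from the values of its arguments on that cell and its faces. Section S1 derives the following from Lemma 2.

**Lemma 3.** *There are formulas $\phi$ and $\chi$, of degrees five and four, such that for all $a\in C^1$ with $\delta a=0$, all $w\in(C^2)^4$ and all $u\in(C^1)^4$, on any cubical complex,*

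$$
\phi(a,w+D_a^*u)-\phi(a,w)=u_0a^4+\delta\chi(a,w,u),\qquad \chi(a,w,0)=0. \tag{2}
$$

*Proof of Theorem 1(a).* Set $\phi=0$ on any 5-cell on which $a$ is not closed. Introduce the Fourier basis $|\widehat w\rangle\propto\sum_y(-1)^{\operatorname{tr}\langle w,y\rangle}|y\rangle$ and define

$$
U_v|a,\widehat w\rangle=(-1)^{\operatorname{tr}\phi(a,w)(\square_v)}|a,\widehat w\rangle,\qquad U=\prod_vU_v.
$$

The Fourier basis is a product basis in which $w(x,I)$ is stored at the site $x+e_I$. Thus $U_v$ acts only on the vertices of $\square_v$, and the gates commute.

Fix $v$ and a value of $a$. If $a$ is not closed on $v+[-1,1]^5$, then $G_v^0=G_v^1=0$. Suppose that it is closed there, and let $u$ range over the quadruples supported on the five edges ending at $v$. These edges pair with the five 4-cells based at $v$. With $Z_u|y\rangle=(-1)^{\operatorname{tr}\langle u,D_ay\rangle}|y\rangle$, character orthogonality gives

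$$
G_v^\theta=\mathbb E_u\,(-1)^{\theta\operatorname{tr}\int u_0a^4}Z_u,\qquad Z_u|\widehat w\rangle=|\widehat{w+D_a^*u}\rangle .
$$

The shift by $D_a^*u$ changes $\phi$ only on the 32 unit cubes containing $v$. Sum Eq. (2) over these cubes. The $\chi$ terms cancel on interior faces, and they vanish on boundary faces because $u=0$ there. Therefore

$$
UZ_uU^\dagger=(-1)^{\operatorname{tr}\int u_0a^4}Z_u .
$$

Averaging over $u$ yields $UG_v^0U^\dagger=G_v^1$. ∎

## IV. Classical hardness

A classical channel need not preserve the question field, and it may discard its input altogether. To control such channels we use the *holonomy* of a ground state, which is the sum of $a$ around a circle in the first direction. All parallel circles give the same value. For $k$ layers it lies in $\Gamma=\mathbb F^k$.

### A. All-versus-nothing obstruction

Let $\Delta=[0,n]^4$, subdivided into unit cells. Divide its boundary into the five pieces

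$$
F_i=\{x_i=0\}\quad(1\le i\le4),\qquad F_0=\{\max_i x_i=n\}.
$$

Consider a game with question $\gamma=(\gamma_0,\dots,\gamma_4)\in\Gamma^5$. Players see only differences of the $\gamma_i$, and those on $F_i$ learn nothing about $\gamma_i$.

**Proposition 4.** *For each $\gamma\in\Gamma^5$, let $(a^\gamma,y^\gamma)$ be a one-layer solution of Eq. (1) on $\Delta$ with $\theta=1$. Suppose that*

1. *adding a common element to all five $\gamma_i$ does not change the solution;*
2. *for each $i$, the restriction of the solution to $F_i$ does not depend on $\gamma_i$.*

*Let $t(b)$ be the sum of $a^{(0,b,0,0,0)}$ along the segment from $0$ to $ne_1$. Then $T(b)=t(b)-t(0)$ is an additive map $\Gamma\to\mathbb F$ that is not surjective.*

*Proof.* Take one copy of $\Delta$ for each $\gamma$. Glue two copies along $F_i$ whenever their labels differ only in position $i$, and call the resulting cubical complex $\widetilde{\mathcal X}$.

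Radial rescaling identifies $\Delta$ with a 4-simplex whose facets are the $F_i$. Hence $\widetilde{\mathcal X}$ is the join of five copies of the discrete set $\Gamma$. This join is 3-connected, and $\Gamma$ acts freely on it by common translation [20]. The quotient $\mathcal X$ thus becomes a classifying space $B\Gamma$ after attaching cells of dimension at least five. Consequently,

$$
H^q(B\Gamma;\mathbb F)\longrightarrow H^q(\mathcal X;\mathbb F)
$$

is bijective for $q\le3$ and injective for $q=4$. Since $\Gamma$ is an elementary abelian 2-group, $H^*(B\Gamma;\mathbb F)$ is a polynomial ring whose space of linear forms is $\operatorname{Hom}(\Gamma,\mathbb F)$ [19].

By the two hypotheses, the given solutions glue to one solution $(a,y)$ on $\mathcal X$. To represent $b\in\Gamma=\pi_1(\mathcal X)$ by a loop, follow the segment forward in the copy $(0,b,0,0,0)$ and backward in the copy $(b,b,b,b,b)$. The sum of $a$ around this loop is $t(b)-t(0)$. Thus the class of $a$ is $T$, and $T$ is additive.

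The classes of $y_1,y_2,y_3$ come from cubic polynomials. By Eq. (1) and injectivity in degree four,

$$
T^4\in\big(T^{(1)},T^{(2)},T^{(3)}\big) \tag{3}
$$

in the polynomial ring.

Suppose $T$ is surjective. Then $T,T^{(1)},T^{(2)},T^{(3)}$ are linearly independent, because a nonzero polynomial $\sum_{j=0}^3\lambda_jx^{2^j}$ cannot have 16 roots. They can therefore be taken as four of the variables of the ring, which contradicts Eq. (3). ∎

### B. Local description of the thermal distributions

Let $\pi$ be the law of the holonomy under one layer of $Q_\infty$. Section S2 shows that

$$
\pi(h)\ge1/33\quad\text{for every }h\in\mathbb F. \tag{4}
$$

Let $\zeta$ be the indicator of the edges crossing a fixed hyperplane perpendicular to the first direction. It is a cocycle of holonomy one. We will use the ground state

$$
g=(a,D_a\eta),\qquad a=h\zeta+\delta\alpha, \tag{5}
$$

where, independently in each layer, $h\sim\pi$ and the cochains $\alpha\in C^0$ and $\eta\in(C^2)^4$ are uniform. The next two propositions are proved in Secs. S3–S5. In both, $\ell$ is an integer with $10\le\ell\le L/100$.

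**Proposition 5 (Source).** *Let $\beta\ge\beta_0$. Let $X_1,\dots,X_m$ be all cubes or all tubes, of width at most $L/2$ and at mutual distance at least $10\ell$. There are random maps $\mathsf M_1,\dots,\mathsf M_m$, independent of each other and of $(h,\alpha,\eta)$, such that:*

- *every realization of $\mathsf M_t$ is a deterministic map of range $\ell+3$;*
- *the law of $(\mathsf M_t(g)|_{X_t})_{t\le m}$ is within total variation $O(k\sum_t|X_t|e^{-\ell})$ of the marginal of $Q_\beta$ on $\bigcup_tX_t$.*

**Proposition 6 (Target).** *There is a deterministic map $\mathsf{Dec}$ of range $\ell+3$ such that, for $\widetilde P$ as in Theorem 1(c) and every $A\subseteq\Gamma$,*

$$
\Pr_{\sigma\sim\widetilde P}\big[\mathsf{Dec}(\sigma)\text{ is a ground state of }\mathcal H_1\text{ with holonomy outside }A\big]\ge1-\pi^{\otimes k}(A)-kL^5e^{-\ell}.
$$

*Proof of Theorem 1(b).* Each $G_v^\theta$ depends on a set of sites of diameter at most two. The Gibbs weight is therefore a function on $AB$ times a function on $BA'$, which gives the Markov property.

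Let $r=\operatorname{dist}(X_1,X_2)\le L/2$. By enlarging $C$ we may assume $r\ge500$, and we apply Proposition 5 with $\ell=\lfloor r/50\rfloor$. Given $h$, the restrictions of $g$ to the two cubes $X_i^{+2\ell}$ are independent. Their laws do not depend on $h$, because $\zeta$ is exact on a cube. This proves the bound for $Q_\beta$.

For $P_\beta$, apply that bound to the diagonal parts of $U^\dagger f_iU$. These operators have the disjoint supports $X_i^{+1}$, so the diagonal part of their product is the product of their diagonal parts. ∎

### C. Arbitrary stochastic channels

*Proof of Theorem 1(c).* Choose $m$, depending only on $\varepsilon$, so large that

$$
\rho:=\frac{|\Gamma|^2\ln(4|\Gamma|/\varepsilon)}{m}<\frac1{|\Gamma|^5+|\Gamma|^2}. \tag{6}
$$

Put $c=1/(100m)$ and $\ell=\lfloor cL\rfloor$, so that $\mathcal C$ has range at most $\ell$. All $o(1)$ terms below are uniform in $\mathcal C$, $\beta$, $\beta'$ and $\widetilde P$.

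*Step 1: a test on $m$ tubes.* Consider the tube $X=(\mathbb Z/L)\times[-20\ell,20\ell]^4$, its axis $(\mathbb Z/L)\times\{0\}^4$, and the region $\Delta=[0,10\ell]^4\times\{0\}$. Given an output configuration, apply $\mathsf{Dec}$. If some layer of the result violates the $\theta=1$ equations on $\Delta$, return $\bot$. Otherwise return the sum of its question field along the axis, an element of $\Gamma$.

Let $Y_t$ be the result of this test translated by $100t\ell e_5$, for $1\le t\le m$. On the output of $\mathcal C$, it depends only on inputs and seeds in the translated tube $X_t$. At a cost $o(1)$ in total variation, replace these inputs by the model of Proposition 5. In this model the $Y_t$ are independent given the input holonomy $h$.

*Step 2: a nearly deterministic tube.* Call $(h,h')\in\Gamma^2$ *likely* if

$$
\Pr[Y_1=\dots=Y_m=h'\mid h]\ge\frac{\varepsilon}{4|\Gamma|}.
$$

Let $A$ be the set of second entries of likely pairs. Then

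$$
\Pr[Y_1=\dots=Y_m\in\Gamma\setminus A]\le\varepsilon/4. \tag{7}
$$

For a likely pair, independence gives $\sum_t\Pr[Y_t\ne h'\mid h]\le\ln(4|\Gamma|/\varepsilon)$. Summing over likely pairs, we find a single $t$ such that

$$
\Pr[Y_t\ne h'\mid h]\le\rho\quad\text{for every likely pair }(h,h'). \tag{8}
$$

Translate coordinates so that $X_t=X$.

*Step 3: embedding the game.* Suppose $A$ is nonempty, and fix a likely pair $(h_0,h_0')$. Place the wall $\zeta$ between $v_1=5\ell$ and $v_1=5\ell+1$. Its position does not affect the law in Eq. (5).

On the box $[-5\ell,15\ell]^5$, let $\lambda(v)$ be the least $i\in\{1,2,3,4\}$ with $v_i>5\ell$, or zero if there is none. For $\gamma\in\Gamma^5$, set $\alpha_\gamma(v)=\gamma_{\lambda(v)}$ on the box and $\alpha_\gamma=0$ elsewhere. With $a_0=h_0\zeta+\delta\alpha$, consider the question fields

$$
a_0+\delta\alpha_\gamma\quad(\gamma\in\Gamma^5),\qquad a_0+(h-h_0)\zeta\quad((h,h')\text{ likely}).
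$$

Each has the law in Eq. (5), conditioned on its holonomy. Use the same $\alpha$, $\eta$, $\mathsf M_t$ and seeds of $\mathcal C$ for all of them. By Eqs. (6) and (8) and a union bound, we can fix these so that every field of the first kind gives $Y_t\ne\bot$ and every field of the second kind gives $Y_t=h'$.

The decoded output is now a deterministic function of the question field, of range at most $3\ell+7\le4\ell$. On $\Delta$ it reads only edges of the box, and there $\delta\alpha_\gamma$ is unchanged by a common shift of the $\gamma_i$. Moreover, no site at distance less than $5\ell$ from $F_i$ has label $i$. Each output layer $s$ therefore satisfies the hypotheses of Proposition 4, which gives a nonsurjective additive map $T_s:\Gamma\to\mathbb F$.

For $\gamma=(0,b,0,0,0)$ we have $\delta\alpha_\gamma=b\zeta$ on the box. Adding $b\zeta$ to the input changes the output on the axis only within the segment $[0,10\ell]$. Hence every likely pair satisfies

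$$
(h'-h_0')_s=T_s(h-h_0),\qquad s=1,\dots,k.
$$

So $A$ is contained in a product of $k$ sets of size at most eight. By Eq. (4),

$$
\pi^{\otimes k}(A)\le(25/33)^k\le\varepsilon/4.
$$

This bound also holds if $A$ is empty.

*Step 4: comparison.* By Proposition 6, the event $Y_1=\dots=Y_m\in\Gamma\setminus A$ has probability at least $1-\varepsilon/4-o(1)$ under $\widetilde P$. By Eq. (7), its probability under $\mathcal C(Q_\beta)$ is at most $\varepsilon/4+o(1)$. The difference exceeds $1-\varepsilon$ for large $L$. ∎

**Corollary 7 (Faulty quantum transport).** *There is $p_*>0$ such that the following holds in the setting of Theorem 1, with $\beta\ge\beta_0$. Run $U$ on $\operatorname{diag}(Q_\beta)$, allowing arbitrary channels at any time on an independently chosen $p_*$-sparse set $E$ of sites, and measure in the computational basis. The resulting distribution is at distance at least $1-\varepsilon$ from $\mathcal C(Q_\beta)$ for every classical channel $\mathcal C$ of range at most $cL$.*

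*Proof.* Commuting the faults to the end of the circuit gives a channel supported on $E^{+243}$ acting on $\operatorname{diag}(P_\beta)$. For small $p_*$, this set is $p_0$-sparse by Eq. (S2) below. The output is thus a $p_0$-noisy version of $P_\beta$. ∎

## V. Discussion

Two classical equilibrium distributions can belong to one quantum phase and to different classical phases. The conclusion holds whether phase equivalence permits constant, polylogarithmic or any sublinear range, and whether or not local reversibility is required.

Two features of the example in Ref. [4] are not retained. First, our source carries a random holonomy, and we claim no advantage in generation from product randomness. Second, we need five dimensions: the equations have degree at most four, and Lemma S4 repairs defects only in degrees below the dimension. We do not know the least dimension in which a thermal separation exists.

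We have not optimized the constants, and the gate $U_v$ is specified through finite linear systems instead of a closed formula. We proved stability under changes of temperature and under local noise. Stability under arbitrary small perturbations of the Hamiltonians remains open.

## Supplementary Materials

We work with one layer unless stated otherwise, and $L$ is sufficiently large.

### S1. Construction of the local phase

A *system* is a finite list of cochains of fixed degrees, subject to equations built from sums, products, $\delta$ and $f\mapsto f^{(j)}$. A formula of degree $n$ for the system is a function from its solutions on $[0,1]^n$ to $\mathbb F$. The following is the standard universal-example argument.

**Lemma S1.** *A formula $f$ of degree $n\ge1$ is the coboundary of a formula of degree $n-1$ in either of the following cases.*

1. *It gives an exact cochain for every solution on every cubical complex.*
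2. *It always gives a cocycle, and it vanishes when $x=0$, where $x$ is a tuple of cochains appearing in no equation of the system.*

*Proof.* For case 1, form the cubical complex whose $q$-cells are the solutions on $[0,1]^q$, with faces given by restriction. It carries a tautological solution. A primitive of $f$ on this complex is a function of solutions on $[0,1]^{n-1}$, and is the required formula.

For case 2, take a solution on $X$. Extend the cochains other than $x$ to $X\times[0,1]$ by pullback, and extend $x$ so that it has its given value at one end and vanishes at the other. This is a solution, so $f$ is a cocycle on the cylinder. Its restrictions to the two ends are cohomologous, and one of them is zero. Now apply case 1. ∎

*Proof of Lemma 3.* Throughout, $\delta a=0$, and hence $(D_a^*)^2=0$.

First consider pairs $(a,z)$ with $z\in(C^3)^4$ and $D_a^*z=0$. Then $z_0$ is closed and each $z_0a^{(j)}$, $j=1,2,3$, is exact. By Lemma 2, $z_0a^4$ is exact. Case 1 of Lemma S1 gives a formula $\psi$ of degree six with

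$$
\delta\psi(a,z)=z_0a^4.
$$

Subtracting the cocycle $\psi(a,0)$, we may assume that $\psi(a,0)=0$.

Next let $w\in(C^2)^4$ be unconstrained. The formula $\psi(a,D_a^*w)+w_0a^4$ is closed and vanishes at $w=0$. Case 2 gives $\phi$ with

$$
\delta\phi(a,w)=\psi(a,D_a^*w)+w_0a^4.
$$

It follows that $\phi(a,w+D_a^*u)+\phi(a,w)+u_0a^4$ is closed. It vanishes at $u=0$, so by case 2 it equals $\delta\chi(a,w,u)$ for some formula $\chi$. Subtracting $\chi(a,w,0)$ gives the stated normalization. ∎

### S2. Ground states of the source

For $\alpha\in C^0$ and $\eta\in(C^2)^4$, define the *gauge transformations*

$$
(a,y)\mapsto\Big(a+\delta\alpha,\ y_0+\sum_{j=1}^3\alpha^{(j)}y_j,\ y_1,y_2,y_3\Big),\qquad (a,y)\mapsto(a,y+D_a\eta). \tag{S1}
$$

They change only the first component of $D_ay$, by $\sum_j\alpha^{(j)}\delta y_j$ and $\sum_j(\delta a^{(j)})\eta_j$ respectively. They therefore preserve every $G_v^0$. They are bijections, and the new value on a cell depends only on the old values on that cell and its faces.

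On a complex with $H^3=0$, every solution with $\theta=0$ has the form $y=D_a\eta$. Indeed, write $y_j=\delta\eta_j$ for $j\ge1$. Then $y_0+\sum_ja^{(j)}\eta_j$ is closed, so it equals some $\delta\eta_0$. In particular, every solution on a cube is gauge equivalent to zero.

**Lemma S2.** *Let $X$ be a disjoint union of cubes or of tubes. Given the holonomy $h$, the marginal of $Q_\infty$ on $X$ equals that of Eq. (5).*

*Proof.* Gauge transformations act transitively on the solutions on $X$ whose question field is cohomologous to $h\zeta$. The first marginal is supported on this set and is gauge invariant, so it is uniform. In Eq. (5), $a|_X$ is uniform in its class, and $y|_X$ is uniform among the solutions given $a$. By Eq. (S1), the number of these solutions is constant on the class. The second marginal is therefore uniform too. ∎

*Proof of Eq. (4).* The cohomology of the torus is an exterior algebra on five generators. For closed $a$, the number of ground states with question field $a$ is proportional to the size of the kernel of

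$$
(H^3)^3\to H^4,\qquad (x_1,x_2,x_3)\mapsto\sum_j[a^{(j)}]x_j .
$$

If the three classes $[a^{(j)}]$ span a space of dimension $s$, the cokernel has dimension $\binom{5-s}{4}$. The relative weight of $[a]\in\mathbb F^5$ is thus $16^5$ for $s=0$, is $16$ for $s=1$, and is $1$ otherwise.

We have $s=1$ exactly when $[a]$ is a nonzero multiple of a nonzero binary vector, which gives $15\cdot31=465$ classes. The total weight is

$$
16^5+16\cdot465+(16^5-466)<33\cdot16^4.
$$

Each holonomy occurs in $16^4$ classes, each of weight at least one. ∎

### S3. Sparse defects and their repair

We use two elementary facts. If $S$ is $p$-sparse and $E$ is $p'$-sparse given $S$, then $S\cup E$ is $(p+p')$-sparse. If $E$ is $p$-sparse, then

$$
E^{+r}\text{ is }\big((2r+1)^5p\big)^{1/(4r+1)^5}\text{-sparse}. \tag{S2}
$$

For the latter, any $A$ contains at least $|A|/(4r+1)^5$ sites at mutual distance greater than $2r$. If $A\subseteq E^{+r}$, each of these lies within distance $r$ of a different site of $E$.

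The *defect set* of a configuration is $S(\sigma)=\{v:G_v^\theta(\sigma)=0\}$, with $\theta=0$ for the source and $\theta=1$ for the target.

**Lemma S3.** *Under $Q_\beta$, the defect set is $K_0e^{-\beta}$-sparse for an absolute constant $K_0$. The pair $(a,S)$ has the same law under $P_\beta$ as under $Q_\beta$.*

*Proof.* Impose any collection of the scalar equations in Eq. (1) with $\theta=0$, and then add one more. If the new equation belongs to $\delta a=0$, fix $y_1,y_2,y_3$. Otherwise fix $a$. In either case, each equation involves only fixed variables or is homogeneous and additive in the remaining ones. The solutions therefore form a group or the empty set, and the new equation retains at least $1/16$ of them.

Each $G_v^0$ consists of boundedly many scalar equations. So imposing one more $G_v^0$, on top of any others, divides the number of solutions by at most a constant $K_0$.

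For a set $A$, put $w_A=\prod_{v\notin A}[e^{-\beta}+(1-e^{-\beta})G_v^0]$. Expanding this product and applying the preceding bound to each term gives

$$
\sum_{\sigma:\,A\subseteq S(\sigma)}e^{-\beta\mathcal H_0}
\le e^{-\beta|A|}\sum_\sigma w_A
\le(K_0e^{-\beta})^{|A|}\sum_\sigma w_A\prod_{v\in A}G_v^0 .
$$

The last sum is at most the partition function. The second assertion holds because $U$ commutes with functions of $a$ and sends each $G_v^0$ to $G_v^1$. ∎

From now on, *components* of a set of sites are defined by joining sites at distance at most two. Set

$$
N(A)=\bigcup_{K\text{ a component of }A}K^{+\operatorname{diam}K},\qquad R(A)=N(N(A)).
$$

Call $A$ *$\ell$-tame* if all components of $R(A)$ have diameter at most $\ell$, and *tame* if it is $L/10$-tame.

The map $R$ is monotone, and each component $K$ of $R(A)$ equals $R(A\cap K)$. This gives the following locality property.

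**(L)** If all components of $R(A)$ meeting $X^{+1}$ have diameter at most $\ell$, they are exactly the components of $R(A\cap X^{+r})$ meeting $X^{+1}$, for any $r\ge\ell+1$.

A cell *touches* $A$ if it has a vertex in $A$. Write $\sigma\sim_A\sigma'$ if the two configurations agree on all cells not touching $A$. Changes on cells touching different components affect disjoint sets of terms $G_v^\theta$.

**Lemma S4.**

1. *Suppose the components of $A$ have diameter at most $L/10$. For $1\le n\le4$, every $n$-cocycle supported on cells touching $A$ is the coboundary of a cochain supported on cells touching $N(A)$.*
2. *For either $\theta$, if $S=S(\sigma)$ is tame, there is a ground state $g\sim_{R(S)}\sigma$.*

*Proof.* No cell touches two components, so the part of the cocycle touching a component $K$ is itself closed. Let $B$ be the cube of radius $\operatorname{diam}K$ centered at a site of $K$, so that $K\subseteq B\subseteq N(A)$. The cochains on cells touching $B$ form the relative cochain complex of the 5-ball $B^{+1}$ modulo its boundary. Its cohomology vanishes below degree five. This proves the first claim.

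For the second, every violated equation lies on a cell touching $S$. By the first claim, we can make $a,y_1,y_2,y_3$ closed by changing cells touching $N(S)$. After these changes, $\delta y_0+\sum_ja^{(j)}y_j+\theta a^4$ is a 4-cocycle supported on cells touching $N(S)$. A second application removes it by changing $y_0$ on cells touching $R(S)$. ∎

**Lemma S5.** *There is $p_1>0$ such that, for every $p_1$-sparse $W$, every site $v$ and every $r\ge1$, the probability that $v$ lies in a component of $R(W)$ of diameter at least $r$ is at most $e^{-r}$.*

*Proof.* Walks below take steps of length at most one. Let $K$ be a component of $W$, so $\operatorname{diam}K\le2(|K|-1)$. By touring a spanning tree, we can join any two sites of $K^{+\operatorname{diam}K}$ by a walk of length at most $8(|K|-1)$ that visits all of $K$. Concatenate such walks along a chain of distinct components, with two extra steps at each junction. This joins any two sites of a component $K'$ of $N(W)$ by a walk of length at most $8q$ visiting at least $q$ sites of $W\cap K'$, for some $q\ge1$.

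Apply this to a diametral pair of $K'$, so that $\operatorname{diam}K'\le8q$. Any two sites of $K'^{+\operatorname{diam}K'}$ can then be joined by a walk of length at most $40q$ visiting the same $q$ sites. Concatenating again, any two sites of a component of $R(W)$ are joined by a walk of length at most $42q$ visiting at least $q$ sites of $W$, for some $q\ge1$.

On the event in the lemma, such a walk starts at $v$ and has $q\ge r/84$. Pad it to length $42q$. A union bound over walks and subsets of their positions bounds the probability by

$$
\sum_{q\ge r/84}(3^5)^{42q}\,2^{42q+1}\,p_1^q .
$$

This is at most $e^{-r}$ when $486^{42}p_1\le e^{-84}/4$. ∎

We now fix $\beta_0$ and $p_0$ so that $K_0e^{-\beta_0}\le p_1/2$ and $(3^5p_0)^{1/5^5}\le p_1/2$.

### S4. Proof of Proposition 5

*Step 1: factorization.* Let $\Omega(S)$ be the set of source configurations with defect set exactly $S$. Fix a tame set $W$. For a component $K$ of $R(W)$, a subset $J\subseteq K$ and a ground state $g$, let $n_K(J)$ be the number of $\sigma\sim_Kg$ with $S(\sigma)=J$.

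This number does not depend on $g$. It involves $g$ only on $K^{+2}$, which lies in a cube where $g$ is gauge equivalent to zero, and gauge transformations preserve both $\sim_K$ and defect sets.

Let $S\subseteq W$. Every $\sim_{R(W)}$ class that contains a ground state contains exactly $\prod_Kn_K(\emptyset)$ ground states and $\prod_Kn_K(S\cap K)$ elements of $\Omega(S)$. By Lemma S4, these classes cover $\Omega(S)$. Hence

$$
|\Omega(S)|=|\Omega(\emptyset)|\prod_K\frac{n_K(S\cap K)}{n_K(\emptyset)}. \tag{S3}
$$

The same count with $W=S$ gives an exact sampler for $Q_\beta$ conditioned on a tame defect set $S$. Draw a uniform ground state. Then, independently on each component $K$ of $R(S)$, apply one of its $n_K(S\cap K)$ modifications, chosen uniformly.

*Step 2: locality of the sampler.* Draw these choices in advance, independently for every $K$, $J$ and local ground-state pattern. If no modification is available, make no change. Let $\mathsf M_S$ apply the choices on those components of $R(S)$ that have diameter at most $\ell$. For fixed $S$ and fixed choices, this map has range $\ell+3$.

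Let $\mu$ be the law of the defect set, and put $A_t=X_t^{+2\ell}$. Take $S\sim\mu$ and an independent uniform ground state $g$. By Lemma S5 and property (L), the marginal of $Q_\beta$ on $\bigcup_tX_t$ is within total variation

$$
L^5e^{-L/10}+\sum_t|X_t^{+1}|e^{-\ell}
$$

of the law of $(\mathsf M_{S\cap A_t}(g)|_{X_t})_t$. Different $t$ use disjoint collections of choices. Only the restriction of $g$ to $\bigcup_tA_t$ is read, so by Lemma S2 we may draw $g$ from Eq. (5).

*Step 3: decoupling the defects.* Let $S,S'\sim\mu$ be independent, so that $W=S\cup S'$ is $p_1$-sparse. Fix disjoint regions $A,A'$. If $W$ is tame, exchange $S$ and $S'$ on the components of $R(W)$ that meet $A$. Otherwise do nothing.

This operation preserves $W$ and is an involution. Since $\mu(S)\propto e^{-\beta|S|}|\Omega(S)|$, Eq. (S3) shows that it preserves $\mu\otimes\mu$. The new first set agrees with $S'$ on $A$ and with $S$ on $A'$, unless $W$ is not tame or some component meets both regions. So the law of $(S\cap A,S\cap A')$ is within

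$$
L^5e^{-L/10}+|A|e^{-\operatorname{dist}(A,A')}
$$

of the product of its marginals.

Apply this successively to $A_t$ and $\bigcup_{s>t}A_s$, which are at distance at least $6\ell$. We may then replace the sets $S\cap A_t$ by independent copies, and the resulting maps are the $\mathsf M_t$. Because $\ell\le L/100$, the errors sum to $O(\sum_t|X_t|e^{-\ell})$. Repeating the construction independently in each layer completes the proof. ∎

### S5. Proof of Proposition 6

We define $\mathsf{Dec}$ on each layer separately, with $\theta=1$. A site $v$ computes $R(S\cap\{v\}^{+(\ell+1)})$, where $S$ is the defect set of the input. At most one component $K$ of this set lies within distance one of $v$. If there is one, and $\operatorname{diam}K\le\ell$, the site finds the lexicographically first modification on the cells touching $K$ that satisfies $G_x^1$ for all $x\in K^{+1}$, and outputs its own part of it. If there is no such component or modification, it leaves its spin unchanged.

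This map has range $\ell+3$. If $S$ is $\ell$-tame, property (L) shows that all sites near a component of $R(S)$ choose the same modification, and Lemma S4 shows that it exists. The output is then a ground state that agrees with the input on all cells not touching $R(S)$.

By the first part of Lemma S4, two 1-cocycles that agree on all cells not touching $R(W)$, for a tame $W$, have the same holonomy. For a configuration with tame defect set $S$, we can therefore define $h(a,S)$ as the holonomy of any cocycle that agrees with $a$ on all cells not touching $R(S)$. The sampler in Sec. S4 shows that, under $Q_{\beta'}$ and given any tame $S$, this quantity has law $\pi$. By Lemma S3, the same holds under $P_{\beta'}$.

Finally, let $\widetilde\sigma$ be obtained from $\sigma\sim P_{\beta'}$ by noise on $E$. In each layer, $W=S(\sigma)\cup E^{+1}$ is $p_1$-sparse, contains $S(\widetilde\sigma)$, and satisfies $\widetilde\sigma\sim_W\sigma$. By Lemma S5, all $k$ sets $W$ are $\ell$-tame except with probability at most $kL^5e^{-\ell}$.

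When they are, $\mathsf{Dec}(\widetilde\sigma)$ is a ground state whose holonomy in each layer is the value $h(a,S)$ of $\sigma$. The layers of $\sigma$ are independent, so the probability that these values are defined and form an element of $A$ is at most $\pi^{\otimes k}(A)$. ∎
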